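# Bounding the Bias of Contrastive Divergence by Sharing Random Numbers

Claude

*Autonomous unpublished manuscript*

**Contrastive divergence (CD) estimates the log-likelihood gradient of a restricted Boltzmann machine (RBM) from $k$ steps of Gibbs sampling. Fischer and Igel (2011) bounded the resulting bias by invoking a convergence theorem for the periodic Gibbs sampler. We prove their bound directly, by running the sampler twice on the same random numbers. The bias is at most the probability that the two runs end differently, and the factors of the bound correspond to independent events. No convergence theorem is needed. The argument also yields a sharper bound, which is attained by an RBM with two units.**

## 1 Training RBMs with Short Gibbs Chains

A binary RBM (Smolensky, 1986; Hinton, 2002) assigns to visible states $\boldsymbol v\in\{0,1\}^m$ and hidden states $\boldsymbol h\in\{0,1\}^n$ the probability $p(\boldsymbol v,\boldsymbol h)=e^{-\mathcal E(\boldsymbol v,\boldsymbol h)}/Z$, where $Z$ normalizes and

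$$\mathcal E(\boldsymbol v,\boldsymbol h)=-\sum_{i,j}w_{ij}h_iv_j-\sum_j b_jv_j-\sum_i c_ih_i .$$

Given one layer, the units of the other are independent. Each equals 1 with its *activation probability* $1/(1+e^{-x})$, where the *input* $x$ is $b_j+\sum_iw_{ij}h_i$ for visible unit $j$ and $c_i+\sum_jw_{ij}v_j$ for hidden unit $i$.

A Gibbs step draws $\boldsymbol h^{(t)}$ from $p(\boldsymbol h\mid\boldsymbol v^{(t)})$ and then $\boldsymbol v^{(t+1)}$ from $p(\boldsymbol v\mid\boldsymbol h^{(t)})$. It preserves $p$: if $\boldsymbol v^{(t)}$ has the marginal distribution $p(\boldsymbol v)$, then $\boldsymbol h^{(t)}$ has distribution $p(\boldsymbol h)$, and $\boldsymbol v^{(t+1)}$ again has distribution $p(\boldsymbol v)$.

Fix a parameter $\theta_a$ among the $w_{ij}$, $b_j$, and $c_i$. The derivative $-\partial\mathcal E/\partial\theta_a$ is $h_iv_j$, $v_j$, or $h_i$, so

$$f(\boldsymbol v)=-\sum_{\boldsymbol h}p(\boldsymbol h\mid\boldsymbol v)\frac{\partial\mathcal E(\boldsymbol v,\boldsymbol h)}{\partial\theta_a}\quad\text{satisfies}\quad 0\le f\le1 .$$

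Differentiating $\log p(\boldsymbol v)=\log\sum_{\boldsymbol h}e^{-\mathcal E(\boldsymbol v,\boldsymbol h)}-\log Z$ gives $\partial\log p(\boldsymbol v)/\partial\theta_a=f(\boldsymbol v)-E_p[f]$. For a training pattern $\boldsymbol v^{(0)}$, CD-$k$ (Hinton, 2002) estimates this derivative by $f(\boldsymbol v^{(0)})-f(\boldsymbol v^{(k)})$. The true derivative minus the expected estimate is the *bias*

$$B_k(\boldsymbol v^{(0)})=E_{p(\boldsymbol v^{(k)}\mid\boldsymbol v^{(0)})}\big[f(\boldsymbol v^{(k)})\big]-E_p[f]=E_{p(\boldsymbol v^{(k)}\mid\boldsymbol v^{(0)})}\left[\frac{\partial\log p(\boldsymbol v^{(k)})}{\partial\theta_a}\right].\tag{1.1}$$

The last expression is due to Bengio and Delalleau (2009), who also gave a geometrically decaying bound with prefactor $2^m$. Fischer and Igel (2011) obtained a bound whose prefactor is the distance in variation between the starting distribution and the model. Their proof passes to the chain on pairs $(\boldsymbol v,\boldsymbol h)$, applies a convergence theorem from Brémaud (1999), and computes the largest energy change caused by flipping one unit. The convergence theorem carries most of the work. It rests on a lower bound for all entries of a product of single-site transition matrices, a resulting estimate of Dobrushin's ergodic coefficient, and the contraction inequality for that coefficient. We know of no simpler published proof of the full result.

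## 2 Bounding the Bias by a Probability of Disagreement

We compare the CD chain with a second chain that starts in equilibrium. This is the coupling method of Doeblin (1938). Driving several chains with the same random numbers is familiar from exact sampling (Propp & Wilson, 1996), as is the use of moves that merge all states at once (Murdoch & Green, 1998). That a Gibbs update sometimes ignores its input is also well known, and we follow Lubetzky and Sly (2015) in calling such updates *oblivious*. We borrow these ideas but use no result from these works.

**Theorem 1** (Fischer & Igel, 2011, theorem 3). *Consider a binary RBM and a Gibbs chain started at $\boldsymbol v^{(0)}$. Let $\mu(\boldsymbol v,\boldsymbol h)$ equal $p(\boldsymbol h\mid\boldsymbol v^{(0)})$ if $\boldsymbol v=\boldsymbol v^{(0)}$ and zero otherwise. Let $\Delta$ be the largest of the numbers*

$$\vartheta_j=\max\Bigg\{\Big|b_j+\sum_{i:\,w_{ij}>0}w_{ij}\Big|,\ \Big|b_j+\sum_{i:\,w_{ij}<0}w_{ij}\Big|\Bigg\},\qquad 1\le j\le m,$$

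$$\xi_i=\max\Bigg\{\Big|c_i+\sum_{j:\,w_{ij}>0}w_{ij}\Big|,\ \Big|c_i+\sum_{j:\,w_{ij}<0}w_{ij}\Big|\Bigg\},\qquad 1\le i\le n.$$

*Then, for every parameter $\theta_a$ and every $k\ge0$,*

$$\big|B_k(\boldsymbol v^{(0)})\big|\le\frac12\|\mu-p\|_1\big(1-e^{-(m+n)\Delta}\big)^k\le\big(1-e^{-(m+n)\Delta}\big)^k.$$

**Proof.** The input of a unit lies between the two sums that define its $\vartheta_j$ or $\xi_i$, and hence in $[-\Delta,\Delta]$. Thus every activation probability lies in $[\delta,1-\delta]$, where $\delta=1/(1+e^\Delta)$. Carry out each update by drawing a fresh uniform number $U\in[0,1]$ and setting the unit to 1 exactly when $U$ is below its activation probability. Whatever the input, $U<\delta$ gives 1 and $U>1-\delta$ gives 0. Call the update *oblivious* in these two cases. This event depends only on $U$ and has probability $2\delta\ge e^{-\Delta}$.

Draw $\tilde{\boldsymbol v}^{(0)}$ from $p(\boldsymbol v)$, independently of the uniform numbers, and run a second chain from it using the same numbers. Then $\tilde{\boldsymbol v}^{(k)}$ has distribution $p(\boldsymbol v)$. Once the two chains agree, they stay together, and they agree after any step whose $m$ visible updates are all oblivious. So $\boldsymbol v^{(k)}\ne\tilde{\boldsymbol v}^{(k)}$ requires that the chains start apart and that each of the $k$ steps contain a visible update that is not oblivious. These $k+1$ events are independent. By equation 1.1 and $0\le f\le1$,

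$$\begin{aligned}\big|B_k(\boldsymbol v^{(0)})\big|=\big|E\big[f(\boldsymbol v^{(k)})-f(\tilde{\boldsymbol v}^{(k)})\big]\big|&\le\Pr\big(\boldsymbol v^{(k)}\ne\tilde{\boldsymbol v}^{(k)}\big)\\&\le\big(1-p(\boldsymbol v^{(0)})\big)\big(1-e^{-m\Delta}\big)^k.\end{aligned}\tag{2.1}$$

Finally, the states with $\boldsymbol v=\boldsymbol v^{(0)}$ and those with $\boldsymbol v\ne\boldsymbol v^{(0)}$ each contribute a total of $1-p(\boldsymbol v^{(0)})$ to $\|\mu-p\|_1$. Hence $\frac12\|\mu-p\|_1=1-p(\boldsymbol v^{(0)})\le1$, and the theorem follows from $m\le m+n$. $\square$

The proof extends to batch learning, where the initial pattern is random. Counting the hidden updates as well improves the rate.

**Corollary 1.** *Let $p_e$ be any distribution of visible patterns, let $p$ denote the visible marginal of the RBM, and put $\rho=2/(1+e^\Delta)$. Then*

$$\Big|E_{p_e(\boldsymbol v^{(0)})}\big[B_k(\boldsymbol v^{(0)})\big]\Big|\le\frac12\|p_e-p\|_1\,(1-\rho^m)^k(1-\rho^n)^k.$$

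**Proof.** Draw the two initial states jointly, with marginals $p_e$ and $p$ and independently of the uniform numbers. To do so, put mass $\min\{p_e(\boldsymbol v),p(\boldsymbol v)\}$ on each pair $(\boldsymbol v,\boldsymbol v)$ and match the remaining mass arbitrarily. The chains then start apart with probability $1-\sum_{\boldsymbol v}\min\{p_e(\boldsymbol v),p(\boldsymbol v)\}=\frac12\|p_e-p\|_1$.

They merge as soon as either layer is sampled by oblivious updates only. This has probability $\rho^m$ for each of the $k$ visible samples and $\rho^n$ for each of the $k$ hidden samples, independently. Conclude as in equation 2.1. $\square$

Since $\rho\ge e^{-\Delta}$, this implies the batch bound $\frac12\|p_e-p\|_1(1-e^{-(m+n)\Delta})^k$ of Fischer and Igel (2011, corollary 1).

## 3 Exact Results for Two Units

A small example shows that corollary 1 can hold with equality. Take $m=n=1$, $w_{11}=2s$, and $b_1=c_1=-s$ with $s>0$. Then $\Delta=s$. The energy is $s$ if $v\ne h$ and zero otherwise, so the visible marginal is uniform. An oblivious update is a fair coin toss, and any other update copies the other unit. Starting from $v^{(0)}=1$, we therefore have

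$$\Pr\big(v^{(k)}=1\big)=\tfrac12+\tfrac12(1-\rho)^{2k}.$$

For $\theta_a=b_1$ we have $f(v)=v$, so the bias is $\frac12(1-\rho)^{2k}$. This equals the bound of corollary 1 for every $k$ and $s$. As $s\to\infty$, both the bias and the first bound in theorem 1 tend to $\frac12$, so the constant in that bound cannot be lowered.

The example also bears on the original proof. Fischer and Igel (2011, equation 2.1) quote the convergence theorem, for a sampler with $N$ variables and transition matrix $\mathbf T$, as

$$\|\mu\mathbf T^k-p\|_1\le\tfrac12\|\mu-p\|_1\big(1-e^{-N\Delta}\big)^k.$$

In our example the left side is $(1-\rho)^{2k}$, which tends to 1 as $s\to\infty$, while the right side is at most $\frac12$. The factor $\frac12$ must be dropped from the quoted inequality, and the original argument then gives twice the claimed bound. Their theorem is nevertheless correct as stated. The factor is recovered by using $0\le f\le1$, as in equation 2.1, in place of the weaker estimate $|\partial\log p(\boldsymbol v)/\partial\theta_a|\le1$.

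## 4 Discussion and Conclusion

The bound of Fischer and Igel can be read off from the way Gibbs sampling is usually implemented. Its prefactor is the probability that two runs start apart, and its geometric factor bounds the probability that the noise never overrides a whole layer. As in the original proof, the underlying cause is that activation probabilities stay away from 0 and 1. Using this fact on the individual random numbers removes the transition matrices, the ergodic coefficient and its contraction inequality, the conversion from distance in variation to bias, and the maximization of energy differences. What remains is a product of probabilities of independent events.

Couplings have been applied to RBMs before, with other aims. Tosh (2016) used one to prove rapid mixing for small weights, and Qiu, Zhang, and Wang (2020) used coupled chains to construct an unbiased gradient estimator. Feng, Guo, and Yang (2026) proved rapid mixing for a class of RBMs with nonnegative parameters. These mixing results scale much better with the number of units, but they restrict the parameters and so do not give theorem 1. The argument of section 2 applies to every binary RBM.
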